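# Negotiation Games with Several Acceptable Deals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a player can force a given deal in a sound deterministic negotiation is decidable in polynomial time. We ask what happens if she is content with any one of k deals. For sound deterministic negotiations and fixed k the problem remains polynomial, with degree O(k2^k), for any number of agents. The exponential degree is unavoidable: without any complexity assumption, the degree must be Ω(2^k/√k). For mutually exclusive deals the optimal degree is Θ(k). If k is part of the input, the problem is EXPTIME-complete, already for logarithmically many deals. These lower bounds allow any division of the atoms between the players. When atoms are controlled by majority, we prove PSPACE-hardness, and the Ω(2^k/√k) bound under the Exponential Time Hypothesis.

## 1 Introduction

Negotiations, introduced by Esparza and Desel [3, 4], describe agents that meet in groups. Each meeting, or *atom*, ends with an outcome that tells its parties where to go next. Hoffmann [9] turned the model into a game: two players divide the atoms between them, and a hostile Scheduler orders the concurrent ones. In the *concluding-outcome game*, Player 1 must make the negotiation terminate with a prescribed kind of last outcome for every agent. We call such a prescription a *deal*. For sound deterministic negotiations, [9] solves this game in polynomial time, although the state space may be exponential.

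Negotiators usually have several acceptable deals, and settle on one after seeing how the others behave. In this paper we ask: *how hard is it to decide whether Player 1 can force one out of k deals?* Solving k separate games does not answer this, because she may win without being able to force any particular deal.

On an ordinary game graph it suffices to remember which deals are still possible, at the cost of a factor 2^k. We show that in sound deterministic negotiations this factor moves into the exponent. For instances of size s:

- The problem can be solved in time s^{O(k2^k)}, and so it is polynomial for every fixed k (Theorem 5.7).
- For large fixed k it requires time s^{Ω(2^k/√k)}, unconditionally (Theorem 4.6).
- If the deals are mutually exclusive, so that Player 1 simply wants the agents to agree, both exponents become linear in k.
- For unbounded k the problem is EXPTIME-complete, even if the agents meet only at the beginning and at the end (Theorem 4.5).

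As in [9], the atoms may be divided arbitrarily between the players. Section 4.1 gives weaker lower bounds for the case in which a coalition controls the atoms where it has a majority. Section 4.2 shows that the algorithm cannot be extended to weakly deterministic negotiations in which all agents may have goals.

The algorithm rests on the following observation. If very many concurrent atoms each threaten some deal, then Player 1 either loses or can afford to give up a deal at once. So only boundedly many concurrent atoms ever need attention.

**Related work.** The case k = 1 is due to [9], whose attractor we adapt. Later polynomial algorithms for sound deterministic negotiations concern anti-patterns and static analysis [5, 6]. We use two known structural facts. The subnegotiation started by an atom always ends in the same marking (Esparza, Muscholl and Walukiewicz [6]), and a marking is determined by the atoms it enables (van der Aalst [12], for free-choice nets with a home cluster). We include a short common proof.

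Spoiling all k deals is a generalized reachability objective. Fijalkow and Horn [7] showed that such games on graphs are PSPACE-complete and solvable in time O(2^k s). Our use of subsets of size ⌊k/2⌋ is borrowed from their memory lower bound. Muscholl and Walukiewicz [11] proved that simulation by an asynchronous product is EXPTIME-hard. Like them, we coordinate independent components by punishing deviations, but in our games the punishment must be expressed by a few deals. Deriving polynomial lower bounds for games from the time hierarchy goes back to Adachi, Iwata and Kasai [1].

## 2 Negotiations: Syntax and Semantics

**Negotiations.** Fix a finite set A of agents. An *atom* n has a nonempty set P_n ⊆ A of parties and a finite nonempty set of outcomes. A *negotiation* consists of a finite set N of atoms, two distinct atoms n₀ and n_f whose parties are all agents, and a transition function X. For a party a and an outcome r of n, the set X(n,a,r) consists of atoms having a as a party. It is empty iff n = n_f.

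**Semantics.** A *marking* x assigns a set of atoms to each agent. The initial marking x₀ assigns {n₀} to everyone. An atom n is *enabled* if n ∈ x(a) for all a ∈ P_n. It can then occur with an outcome r, which replaces x(a) by X(n,a,r) for every a ∈ P_n. We also call the pair (n,r) an outcome.

**Soundness.** A negotiation is *sound* if every atom is enabled at some reachable marking, and every finite occurrence sequence from x₀ is a prefix of one that ends with n_f.

**Determinism.** An agent a is *deterministic* if X(n,a,r) is a singleton whenever n ≠ n_f. We identify this singleton with its element. A negotiation is *deterministic* if all its agents are. It is *weakly deterministic* if the atoms of each set X(n,a,r) have a common deterministic party.

## 3 Games with Several Deals

An *arena* is a negotiation with a partition N = N₁ ∪ N₂. In each step Scheduler selects a nonempty set of enabled atoms with pairwise disjoint parties. Players 1 and 2 then simultaneously choose outcomes for the selected atoms of N₁ and N₂, respectively. In a play that ends with n_f, the *concluding outcome* of an agent is the last outcome before n_f in which it takes part.

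**Definition 3.1.** A *deal* G assigns a set G_a of outcomes to every agent a. A play *realizes* G if it ends with n_f and the concluding outcome of every agent a lies in G_a. The *deal problem* asks, given an arena and deals G¹,…,G^k, whether Player 1 has a strategy under which every play realizes at least one of them. The deals are *exclusive* if, for every a, the sets G¹_a,…,G^k_a are pairwise disjoint.

We write [k] = {1,…,k}, and s for the size of the input, including the deals.

For example, Daughter (Player 1) wants Father and Mother to name the same holiday destination. This gives four exclusive deals: Paris, Rome, Oslo and Bergen. The parents proceed independently. At Father's first atom, Player 2 decides whether he wishes for Paris or Rome. At his second atom, Daughter talks him into naming his wish, Oslo, or Bergen. Symmetrically, Mother wishes for Oslo or Bergen, and can be talked into her wish, Paris, or Rome.

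Daughter cannot force any given destination, since Player 2 can choose the other wish. Yet she wins by adopting the first wish that is revealed.

### 3.1 Positions

For deterministic arenas we simplify the game. We stop plays just before n_f, at the marking x\* in which all agents are at n_f. Markings are then maps A → N. The enabled atoms other than n_f are called *active*, and form the set act(x). They have pairwise disjoint parties. The *label* of an outcome is the set of deals it does not spoil:

λ(n,r) = { i ∈ [k] : (n,r) ∈ G^i_a for all a ∈ P_n with X(n,a,r) = n_f }.

A play reaching x\* realizes G^i iff i belongs to all its labels. For exclusive deals, every label is [k] or has at most one element.

We may assume that Scheduler selects one atom at a time. Indeed, if Player 1 wins under this restriction, she can answer a set of atoms by imagining that they are selected one by one, her own first.

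We obtain a turn-based reachability game on *positions* (x,D), where x is a reachable marking and D ⊆ [k]. Each step updates x and intersects D with the label of the outcome. The targets are the positions (x\*,D) with D ≠ ∅.

Let len(x,D) be the least number of steps within which Player 1 can force a target. We say that D *wins at* x if len(x,D) is finite. The empty set never wins, and enlarging D does not increase len(x,D). The deal problem asks whether [k] wins at x₀.

## 4 The Deal Problem

There are at most 2^k|N|^{|A|} positions, and reachability games on graphs can be solved in polynomial time. This gives:

**Theorem 4.1.** *The deal problem for deterministic arenas is in EXPTIME.*

For the lower bounds we develop the holiday example into a way of passing messages between agents that do not meet.

A *protocol* gives each agent a an alphabet Γ_a and a finite set of states, one of them initial. The alphabets are pairwise disjoint. A state p of a has:

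- a set L(p) ⊆ Γ_a of letters it *listens to*;
- a set O(p) of letters of other agents that it *offers*;
- a set δ(p,γ) of successor states of a, for each γ ∈ L(p).

In a configuration (p_a)_{a∈A}, a letter of L(p_a) is *due at* a if some agent offers it. In a move, Player 2 picks a letter γ due at some agent a, and Player 1 replaces p_a by a state of δ(p_a,γ). She wins iff a configuration without due letters is reached. In particular, she loses if she has no successor to choose. The protocol is *orderly* if, in every reachable configuration, letters are due at no more than one agent.

**Lemma 4.2.** *Given an orderly protocol, let K = Σ_a(|Γ_a|+2). One can construct in polynomial time a sound deterministic arena with the same winner as the protocol, and with*

*(a) K exclusive deals, or*

*(b) k deals, for any given k ≥ 2 (in unary) such that binom(k,⌊k/2⌋) ≥ K.*

*All atoms other than n₀ and n_f have a single party.*

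*Proof.* (a) Let Δ_a consist of Γ_a and two fresh *stop symbols*, and let Δ be the union of all Δ_a. Stop symbols are never offered and have no successor states. For every state p of an agent a we introduce the following atoms, with a as only party.

- The atom ask(p) belongs to Player 2. He *announces* a symbol γ, either from L(p) or a stop symbol of a. This leads to ans(p,γ).
- The atom ans(p,γ) belongs to Player 1. She either *continues* to ask(p′) for some p′ ∈ δ(p,γ), or *votes* for a symbol in

  {γ} ∪ (Δ ∖ (Δ_a ∪ O(p))).

  Every vote leads to n_f.

The single outcome of n₀ sends each agent to the ask atom of its initial state. We delete the atoms that their party cannot reach. Every agent can always get to n_f on its own, so the arena is sound. For each η ∈ Δ there is one deal, which requires all agents to vote for η.

Assume that Player 1 wins the protocol. As long as all announcements are due, she continues according to her winning strategy. Since the protocol is orderly, at most one such announcement is unanswered at any time. So this phase follows a play of the protocol, and cannot last forever.

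Eventually, then, Player 2 announces at some agent b a symbol η that is not due. Nobody offers η in the current configuration. From now on Player 1 always votes for η, and so no state changes again. The vote is available to b because η was announced there. It is available to every other agent a, whatever is announced to a, because η ∉ Δ_a ∪ O(p_a). Hence she wins.

Assume now that Player 1 does not win the protocol. Then Player 2 has a winning strategy in it. Scheduler and Player 2 follow this strategy: they select an ask atom, announce the prescribed due letter, and select the resulting ans atom. If Player 1 always continues, the play is infinite. Otherwise her first vote is for some η, at an atom ans(p_a,γ), while all other agents are at ask atoms. There are two cases.

- If η = γ, let b ≠ a be an agent that offers γ. Player 2 announces a stop symbol at b.
- If η ≠ γ, then η ∈ Δ_b for some b ≠ a. Player 2 announces at b a stop symbol different from η.

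In both cases b has to vote, and cannot vote for η. So no deal is realized.

(b) Choose distinct sets C_η ⊆ [k] of size ⌊k/2⌋, one for each η ∈ Δ, and fix an agent c. A vote of c for η now leads to a new atom pick(η) ∈ N₂. Its outcomes are the elements of C_η, and they lead to n_f. Deal i requires c to conclude with i, and every other agent to vote for some η with i ∈ C_η.

If all votes are equal, then the deal picked by Player 2 is realized. So a winning strategy of Player 1 in (a) still wins. If she has none, Scheduler and Player 2 play as in (a), and postpone the pick atom until all agents have voted. If that point is reached, then c has voted for some η and another agent for some η′ ≠ η. Player 2 picks an element of C_η ∖ C_{η′} and wins. ∎

We use protocols to run programs. A *program* has Boolean variables, initially 0, and a finite control graph with an initial vertex. Each vertex is a binary choice of one of the players, a test of a variable, a flip of a variable, *accept*, or *reject*. Player 1 wins iff *accept* is reached.

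**Lemma 4.3.** *A program with g vertices and at most mℓ variables can be translated, in time polynomial in g+m+2^ℓ, into an orderly protocol with the same winner and K = 8m+4. Each program step takes O(ℓ) moves.*

*Proof.* The agents are a controller and m registers. Register j stores a word of ℓ bits and is either idle or busy. Its alphabet is {rot_j, flip_j, ack_j}. The alphabet of the controller consists of *left*, *right*, and 0_j, 1_j, idle_j for every j. Hence K = (6m+2) + 2(m+1).

An idle register offers idle_j and listens to rot_j and flip_j. On receiving one of them, it rotates its word by one position or flips its first bit, respectively, and becomes busy. A busy register offers its first bit, as 0_j or 1_j. It listens to ack_j, which makes it idle. In addition, register 1 always offers *left* and *right*.

The controller calls an operation of register j by passing through two states. In the first it offers the operation and listens to 0_j and 1_j. In the second it offers ack_j and listens to idle_j. A call takes four moves, and before each of them exactly one letter is due.

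To test or flip a variable, the controller rotates the appropriate register ℓ times. When the variable comes to the front, it records the answer or calls flip_j.

At all other vertices the controller offers nothing. At a choice vertex it listens to *left* and *right*. If the vertex belongs to Player 2, the letter determines the successor. If it belongs to Player 1, both successors are available on either letter. At *reject* the controller listens to *left* and has no successor. At *accept* it listens to nothing, so no letter is due.

The protocol is orderly, has O(gℓ + m2^ℓ) states, and simulates the program step by step. ∎

The next lemma is the tableau argument of [2], with the sizes made explicit. We assume that a Turing machine accepts by halting on cell 0 in a fixed state and with a fixed symbol, and that halting configurations repeat forever.

**Lemma 4.4.** *Fix a deterministic one-tape Turing machine. Given an input w and a bound T ≥ |w| on the running time, let u = ⌈log₂(4T)⌉. One can construct a program with 2u variables and O(|w|+u) vertices that Player 1 wins iff w is accepted. The construction takes time polynomial in |w|+u, with a degree independent of the machine. Every cycle of the program contains a test.*

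*Proof.* We may take the tape to be a ring of 2^u cells. The content of a cell is its symbol, together with the state if the head is there. The content of cell j at time t > 0 is a fixed function of the contents of cells j−1, j, j+1 at time t−1.

The program stores t and j in binary, and keeps a claimed content in its control graph. It begins by setting t = 2^u−1 and j = 0, and claims the accepting content. While t > 0, Player 1 names three contents that yield the claimed one, and loses if there are none. Player 2 selects one of the three as the new claim, and t and j are updated. The counter operations need O(u) vertices.

At t = 0, a decision tree with O(|w|+u) tests compares the claim with the initial content of cell j. By induction on t, Player 1 wins iff the claim is true. ∎

**Theorem 4.5.** *The deal problem for sound deterministic arenas is EXPTIME-complete. It is hard for exclusive deals, and also for O(log s) arbitrary deals, even if all atoms other than n₀ and n_f have a single party.*

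*Proof.* Apply Lemma 4.4 to an exponential-time machine, so that u is polynomial in |w|. Apply Lemma 4.3 with ℓ = 1 and m = 2u, and then Lemma 4.2. In part (b) of that lemma, k = O(log m) suffices. ∎

With few large registers instead of many small ones, the same reduction applies to a fixed number of deals.

**Theorem 4.6.** *There is a constant ε > 0 such that, for every sufficiently large fixed k, no deterministic algorithm solves the deal problem for sound deterministic arenas*

*(a) with k exclusive deals in time O(s^{εk}), or*

*(b) with k deals in time O(s^{ε2^k/√k}).*

*Proof.* Let m be the largest integer such that 8m+4 is at most k in case (a), and at most binom(k,⌊k/2⌋) in case (b). Then m = Θ(k) and m = Θ(2^k/√k), respectively. Put d = ⌊m/4⌋.

By the time hierarchy theorem [8], some language is decidable by a multitape machine in time O(|w|^d), but not in time O(|w|^{d−1}). A one-tape machine decides it in time T = O(|w|^{2d}). The program of Lemma 4.4 then has O(|w|) vertices and 4d log₂|w| + O(1) variables. These fit into m registers of length ℓ = log₂|w| + O(1).

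Lemmas 4.3 and 4.2 now produce an equivalent instance with k deals. In case (a) we pad with empty deals. The reduction takes time O(|w|^e), where e is an absolute constant and only the hidden factor depends on k. If d−1 ≥ e, an algorithm running in time O(s^{(d−1)/e}) would decide the language in time O(|w|^{d−1}), a contradiction. Passing from Turing machines to random access machines only changes ε. ∎

### 4.1 Coalitions

In a *coalition arena* there is a set of agents such that N₁ consists of the atoms in which this set has a strict majority. For sound deterministic negotiations this is a real restriction, even if agents may be added [9, Section 3.1]. The arenas above are in general not of this kind, but their acyclic versions can be adapted.

The Exponential Time Hypothesis (ETH) [10] states that, for some α > 0, 3SAT with v variables cannot be solved in time O(2^{αv}).

**Theorem 4.7.** *For sound, deterministic, acyclic coalition arenas, the deal problem with O(log s) deals is PSPACE-hard. Under ETH, Theorem 4.6(b) holds for these arenas, possibly with a smaller ε.*

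*Proof.* A quantified Boolean formula with v variables and a matrix in CNF is evaluated by an acyclic program of polynomial size: the players set the variables, and the clauses are tested. All plays of the protocol of Lemma 4.3 then have fewer than τ moves, where τ is polynomial in the length of the formula.

Let every agent count its own moves in its state, and allow no successor at count τ. This does not change the protocol game. Apply Lemma 4.2(b).

Give the ask and ans atoms with count t the *levels* 2t and 2t+1, and give the pick atoms level Λ = 2τ+2. Levels increase along transitions between these atoms, and Player 1 owns exactly the odd levels.

Replace each agent a by a team a₀,…,a_{Λ+1}. An atom of a at level i gets the parties a_i,…,a_{Λ+1}. A transition from level i to level j sends a_j,…,a_{Λ+1} to its target, and its other parties to n_f. A transition to n_f sends all parties there. The deals constrain a_{Λ+1} as they constrained a, and allow the other members any concluding outcome. Soundness and the winner are preserved.

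Let the coalition consist of the members with odd index. It has a strict majority at odd levels, and exactly half of the parties at even levels. The ownership of n₀ and n_f is irrelevant. So we have a coalition arena.

Taking ℓ = 1 and m = v proves PSPACE-hardness. For fixed k, take m as in Theorem 4.6(b) and ℓ = ⌈v/m⌉. The reduction from 3SAT then takes time 2^{O(v/m)}·poly(v), with an absolute constant in the exponent. Under ETH, an algorithm for the deal problem must therefore have degree Ω(m). ∎

### 4.2 Weak Determinism

The polynomial bounds of [9] are also stated for weakly deterministic negotiations. For concluding outcomes, that statement needs a restriction on the goals of nondeterministic agents. In the example of [9, Section 6] these agents have no goals.

**Theorem 4.8.** *For sound weakly deterministic arenas, the deal problem is EXPTIME-hard even with one deal.*

*Proof.* Take a program from Lemma 4.4, and replace each flip by a test followed by an assignment. A deterministic agent c walks through the program and is a party of every atom. For each variable y there are agents y₀ and y₁, which after n₀ are always ready for all their atoms. Call an outcome *good* for a if it belongs to G_a.

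An assignment y := β is an atom with parties c, y₀, y₁. Its only outcome is good for y_β and not for y_{1−β}. The outcome of n₀ counts as an assignment of 0 to every variable.

At a test of y, Player 1 claims a value β, and Player 2 either follows the corresponding branch or objects. These two atoms involve only c. An objection leads to an atom of all agents except y_β, whose outcome is good for all its parties, and then to n_f. So an objection makes Player 1 lose iff her claim was false.

The vertices *accept* and *reject* become atoms of all agents that lead to n_f. Their outcomes are good for everybody and for nobody, respectively. We delete the atoms that c cannot reach. Since every cycle contains a test, the arena is sound. Player 1 wins it iff she wins the program. ∎

## 5 Few Deals in Sound Deterministic Negotiations

We now fix a sound deterministic arena and use the conventions of Section 3.1. We first establish the structural facts of [6, 12] mentioned in the introduction, starting from the attractor of [9].

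**Lemma 5.1.** *One can compute in polynomial time ranks rk(n) ∈ {0,…,|N|−1} and outcomes ρ(n) such that rk(n_f) = 0 and rk(X(n,a,ρ(n))) < rk(n) for all n ≠ n_f and a ∈ P_n.*

*Proof.* Give n_f rank 0. As long as some unranked atom has an outcome sending all its parties to ranked atoms, give it the next rank and let ρ select that outcome.

Suppose an atom remains unranked. By soundness, some reachable marking has an agent at this atom. Every outcome of an unranked atom sends a party to an unranked atom. So x\* is not reachable from that marking, contradicting soundness. ∎

We call an occurrence of (n,ρ(n)) a *descending step*. It decreases the *weight* Σ_a rk(x(a)) of the marking. By soundness, every maximal sequence of descending steps from a reachable marking ends at x\*.

**Lemma 5.2.** *Let x and y be reachable markings. If every atom of act(x) ∪ act(y) has a party a with x(a) = y(a), then x = y. In particular, a reachable marking is determined by its active atoms.*

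*Proof.* Observe first that if n ≠ n_f has maximal rank among the atoms occupied in a reachable marking, then n is active. Indeed, n must occur during a descent to x\*, and no party can descend to n from another occupied atom.

Now take a counterexample in which x has minimal weight. Suppose that an atom n is active in both markings, and let (n,ρ(n)) occur in both. The set of agents on which the markings differ stays the same, and none of these agents moves. So the hypothesis still holds, contradicting minimality. Hence act(x) and act(y) are disjoint.

Let n have maximal rank among the atoms occupied in x or y. Since x ≠ y, we have n ≠ n_f. By the observation, n is active in one of the markings. By hypothesis it is then occupied in both, and so active in both, a contradiction. ∎

Let n ∈ act(x) for a reachable x. A *session* of n is an occurrence sequence from x that uses only atoms m ≠ n_f with P_m ⊆ P_n. The sessions of n do not depend on x. A session is *complete* if it is finite and cannot be extended. Every finite session can be completed by descending steps.

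After a complete session, every active atom has a party outside P_n, and this party has not moved. By Lemma 5.2, all complete sessions therefore lead to the same marking, which we denote by x/n. We say that it is obtained by *skipping* n. It has smaller weight than x, and descending steps compute it in polynomial time.

For a ∈ P_n, the atom e_n(a) = (x/n)(a) is independent of x. Let E_n = {e_n(a) : a ∈ P_n}.

**Lemma 5.3.** *No atom of E_n occurs in a session of n. Moreover, let z be reached by a session of n, and let a ∈ P_n.*

*(a) If z(a) ∈ E_n, then z(a) = e_n(a).*

*(b) If z(a) ∉ E_n, then z(a) ≠ n_f, and every party b of z(a) satisfies b ∈ P_n and z(b) ∉ E_n.*

*Proof.* Suppose that m = e_n(a) can occur in a session. Let it occur with outcome ρ(m), and complete the session by descending steps. Then a ends at an atom of rank smaller than rk(m), contradicting m = e_n(a).

So an agent that has arrived in E_n does not move again during the session, which gives (a). In case (b), the atom z(a) must occur in every completion of the session. Hence it is not n_f, its parties belong to P_n, and all of them still have to move. ∎

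The next definition identifies the sessions in which Player 1 can keep a whole set of deals alive.

**Definition 5.4.** Let n ≠ n_f and D ⊆ [k]. Put 𝒜₀ = E_n. Call an outcome (m,r), with m ≠ n_f, *good for* a set 𝒜 of atoms if D ⊆ λ(m,r) and X(m,a,r) ∈ 𝒜 for all a ∈ P_m. Obtain 𝒜_{i+1} from 𝒜_i by adding

- the atoms of N₁ with some outcome good for 𝒜_i, and
- the atoms of N₂ all of whose outcomes are good for 𝒜_i.

Let 𝒜(n,D) be the union of all 𝒜_i. The atom n is *D-safe* if n ∈ 𝒜(n,D).

Safety is decidable in polynomial time, and a D-safe atom is B-safe for every B ⊆ D.

**Lemma 5.5.** *Let x be reachable and n ∈ act(x).*

*(a) len(x/n,D) ≤ len(x,D).*

*(b) If D wins at x and n is not D-safe, then some proper subset of D wins at x/n. For exclusive deals, this subset can be chosen to be a singleton.*

*(c) If D wins at x/n and n is D-safe, then D wins at x.*

*Proof.* (a) We may assume that D wins at x. Let Player 1 play optimally from (x,D), and let Scheduler extend a session of n for as long as possible. Since she wins, the session is finite. It ends in a position (x/n,D′) with D′ ⊆ D and len(x/n,D′) ≤ len(x,D). Enlarging D′ to D gives the claim.

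(b) Consider the same situation. At atoms of N₂ outside 𝒜(n,D), let Player 2 choose outcomes that are not good for 𝒜(n,D). Atoms of N₁ outside 𝒜(n,D) have only such outcomes.

Initially the agents of P_n are outside 𝒜(n,D). As long as all labels contain D, at least one of them remains outside. At the end they are all in E_n ⊆ 𝒜(n,D). So some label does not contain D, and the winning set D′ is a proper subset of D. For exclusive deals that label has at most one element, and so D′ is a singleton.

(c) Player 1 plays from (x,D) while maintaining an imagined play from (x/n,D), in which she follows a winning strategy. Call an agent of P_n *inside* until it first arrives in E_n. All other agents are *outside*. She maintains the following invariant.

- The steps taken by inside agents involve no outside agents, and form a session of n.
- In the imagined play, each inside agent a is at e_n(a).
- Each outside agent is at the same atom in both plays.

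Suppose Scheduler selects an atom m. If m has an inside party, then all its parties are inside by Lemma 5.3(b), and the step extends the session. If m ∈ N₁, Player 1 chooses an outcome that caused m to be added to 𝒜(n,D). By Lemma 5.3(a), an agent that becomes outside arrives exactly where the imagined play has it.

If all parties of m are outside, then m is enabled in the imagined play. The step is made in both plays, with Player 1 following her winning strategy. In both cases the invariant is preserved.

Inside agents start in 𝒜(n,D), and each of their steps takes them to an earlier stage 𝒜_i. So there are finitely many such steps, and their labels all contain D. The other steps are finitely many because the imagined strategy is winning. By soundness the real play ends at x\*. By Lemma 5.3(b), no agent is then inside, so the imagined play is also at x\*. Some deal of D survives the imagined play, and hence the real one. ∎

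Safe atoms can thus be skipped without changing the winner. The key lemma shows that few active atoms remain afterwards, provided Player 1 has given up all the deals she does not need. Put

h = k(2^{k−1} − 1) in general, and h = k for exclusive deals.

**Lemma 5.6.** *Let D be inclusion-minimal among the sets that win at a reachable marking x. If no atom of act(x) is D-safe, then |act(x)| ≤ h.*

*Proof.* For S ⊆ act(x), let x/S be obtained by skipping all atoms of S. Their parties are disjoint, so the order is irrelevant and the other atoms of act(x) stay active.

We partition act(x) into sets S₁, S₂, …, and associate a set B_j ⊆ D with each S_j. Suppose that S₁,…,S_{j−1} do not yet cover act(x). Start with S = ∅ and B = D, so that B wins at x/S. Repeat the following step as long as possible:

> Choose an atom of act(x) outside S₁ ∪ … ∪ S_{j−1} ∪ S that is not B-safe. Add it to S. Using Lemma 5.5(b), replace B by a proper subset that wins at the new marking x/S.

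Let S_j and B_j be the final values. The step is performed at least once, because no active atom is D-safe. Therefore:

1. B_j wins at x/S_j. In particular, B_j ≠ ∅.
2. 1 ≤ |S_j| ≤ |D| − |B_j|.
3. Every atom of act(x) outside S₁ ∪ … ∪ S_j is B_j-safe.

Some atom of S_j is not B_j-safe. Otherwise, repeated use of Lemma 5.5(c) would show that B_j wins at x, contradicting the minimality of D. By property 3, this same atom is B_i-safe for every i < j. Hence the sets B_j are pairwise distinct, and

|act(x)| = Σ_j |S_j| ≤ Σ_{∅≠B⊆D} (|D| − |B|) = |D|(2^{|D|−1} − 1) ≤ k(2^{k−1} − 1).

For exclusive deals we choose B to be a singleton in the first step of each round. No second step is possible, since the empty set never wins. So every S_j has one element and the B_j are distinct singletons, which gives |act(x)| ≤ k. ∎

**Theorem 5.7.** *The deal problem for sound deterministic arenas can be solved in time 4^k·|N|^h·s^{O(1)}, where h = k(2^{k−1} − 1) in general and h = k for exclusive deals.*

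*Proof.* For a reachable marking x and B ⊆ [k], obtain red(x,B) by skipping B-safe active atoms, according to some fixed order, until none is left. Each skip lowers the weight, so this takes polynomial time. Call a reachable marking *narrow* if it has at most h active atoms. By Lemma 5.2 there are at most |N|^h narrow markings.

We define a *reduced game* with two kinds of nodes.

- At a node ⟨x,D⟩, Player 1 chooses a nonempty B ⊆ D such that y = red(x,B) is narrow, and moves to the position (y,B). If there is no such B, she loses.
- At a position (y,B), she wins if y = x\*. Otherwise one step of the original game is played. If it leads to (x′,D′), the reduced game moves to ⟨x′,D′⟩.

Infinite plays are lost by Player 1. We claim that she wins from ⟨x,D⟩ iff D wins at x.

(⇒): We use induction on the number of moves she needs in the reduced game. Suppose her optimal choice is B, leading to (y,B). Either y = x\*, or by the induction hypothesis she can force a winning position of the original game in one step. In both cases B wins at y. By Lemma 5.5(c), B wins at x, and so does D.

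(⇐): At ⟨x,D⟩ she chooses a minimal B ⊆ D that wins at x. By Lemma 5.5(a), B wins at y = red(x,B). It is minimal there too. Indeed, if B′ ⊊ B won at y, then B′ would win at x by Lemma 5.5(c), because all skipped atoms are B′-safe. By Lemma 5.6, y is narrow, and so the choice is legal.

At (y,B) she plays a step that decreases len. By Lemma 5.5(a), the pair (|B|, len(y,B)) decreases lexicographically from each position to the next. So the play reaches x\*, which proves the claim.

Finally, we construct the reduced game by forward exploration from ⟨x₀,[k]⟩. This produces only reachable markings. There are at most 2^k|N|^h positions, each followed by at most s nodes ⟨x′,D′⟩. Each such node has at most 2^k choices, each computable in polynomial time. Solving this reachability game gives the stated bound. ∎

For k = 1 the general bound gives h = 0, and the algorithm amounts to the attractor computation of [9].

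## 6 Conclusions

We have studied negotiation games in which Player 1 accepts any of k deals. For sound deterministic arenas and fixed k, the state space explosion can still be avoided, but the optimal degree of the polynomial is 2^{k±O(log k)}. For exclusive deals it is Θ(k). Logarithmically many arbitrary deals already make the problem EXPTIME-complete.

A factor of order k^{3/2} remains between our upper and lower bounds on the degree. For coalition arenas our lower bound on the degree is conditional, and we have not determined the exact complexity for unbounded k. We also leave open the variant in which Player 1 controls Scheduler, where the proof of Lemma 5.5(b) no longer applies.
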